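# Hebbian learning of overcomplete features from random initial weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensory inputs can contain far more independent features than input dimensions. For a mixture of $K$ random features in $N$ dimensions, local search was known to find a feature without a warm start only when $K=O(N)$. Larger mixtures have required algebraic processing of a stored moment tensor. We prove that a local Hebbian rule suffices for every polynomial $K$. The rule runs on a square sheet of $M$ neurons whose activities are pooled along rows and columns. It starts from random weights and sees each input once. Its fourth-order version handles nearly $N\sqrt M$ features, up to $K=N^{2-\delta}$, and learns one of them from $K^4/(N\sqrt M)$ inputs, up to logarithmic factors. Higher-order versions reach any fixed power of $N$, and parallel sheets recover all features in the same time. The proof shows that overlapping pools suppress the cross-talk between features and reduce learning to a power iteration on a random diagonal matrix.

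## 1 Introduction

Brito [1] asked how the time to learn a sparse feature depends on a neuron's fan-in $N$ and on the number $K$ of hidden features. That analysis follows the overlap $d$ between the weights and the nearest feature. For symmetric sources it predicts a learning time proportional to $N^3/\log^2K$. Overcomplete inputs, with $K>N$, enter only through the initial overlap $d\approx\sqrt{2\log K/N}$.

Overcomplete features are not orthogonal, and this creates a second obstacle. Heuristically, the nearest feature pulls on the weights with strength $d^3$, while the others push along the same direction with strength about $\sqrt K/N^2$. This cross-talk dominates once $K\gg N\log^3K$. It is then unclear whether Hebbian learning finds a feature at all.

Rigorous results reflect this obstacle. Tensor power iteration has unsupervised guarantees for $K=O(N)$ [2]. Beyond that range, its guarantees assume a favorable starting point [2, 3], and from a random start it can need polynomially many steps even with exact gradients [4]. Algebraic and spectral algorithms reach $K\approx N^2$ with fourth moments, and higher powers with higher moments [5–8]. They do so by storing and factorizing a moment tensor.

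Here we show that a network with local plasticity reaches the same exponents, in one pass and from random weights. To our knowledge, this is the first such guarantee for a Hebbian or stochastic gradient rule on a polynomially overcomplete mixture of independent, non-vanishing sources. The result gives an explicit trade-off among the number of features, the fan-in, the number of neurons and the learning time.

## 2 Results

### 2.1 Overcomplete mixtures of sparse features

The features $a_1,\dots,a_K$ are drawn once, independently and uniformly from the unit sphere in $\mathbb R^N$. Each input is

$$x=\sqrt{N/K}\,\sum_{i=1}^K a_i z_i .$$

The sources $z_i$ are i.i.d. and are redrawn for every input. They have mean zero and unit variance, and $\mathbb E e^{c|z|}<\infty$ for some $c>0$. No whitening is needed.

Fix an integer $k\ge2$ such that the source cumulant $\kappa$ of order $2k$ is nonzero. For $k=2$ this is the excess kurtosis. The Laplacian and $\chi^2$ sources of [1] qualify for every $k$.

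### 2.2 A sheet of neurons with row and column pooling

Divide the input lines into $k-1$ *row groups* and $k-1$ *column groups* of $\rho$ lines each, and a *main group* of $n=N-2(k-1)\rho$ lines. Put $r=\rho^{k-1}$. For a vector $x$, let $x^0$ be its main block. Let $u(x)$ and $v(x)$ be the tensor products of its row blocks and of its column blocks. Each has $r$ entries, which we call *drivers*. When $k=2$, a driver is a single input line.

The sheet has $M=r^2$ neurons. Neuron $(\mu,\nu)$ has weights $w_{\mu\nu}\in\mathbb R^n$ on the main group, initially i.i.d. standard Gaussian. One learning step reads $2k$ new inputs and forms

$$\xi=\sum_{j=1}^{2k}e^{\mathrm i\pi j/k}x_j .$$

The real and imaginary parts of $\xi$ are the outputs of two fixed temporal filters. With $u=u(\xi)$ and $v=v(\xi)$, the activities and the pooled signals are

$$y_{\mu\nu}=w_{\mu\nu}^T\xi^0,\qquad h_\nu=\sum_\mu u_\mu y_{\mu\nu},\qquad h'_\mu=\sum_\nu v_\nu y_{\mu\nu}.$$

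The plasticity rule is

$$\Delta w_{\mu\nu}=\eta\,\operatorname{Re}\big[\xi^0\,(u_\mu h_\nu+v_\nu h'_\mu)\big].\tag{1}$$

Each synapse multiplies its own filtered input by a postsynaptic factor, which depends only on signals of its row and column. The rule is a stochastic gradient step on $\frac12\operatorname{Re}(\sum_\nu h_\nu^2+\sum_\mu h_\mu'^2)$.

A *cycle* consists of $\tau$ steps of (1), a rescaling $w_{\mu\nu}\leftarrow\sigma_\mu w_{\mu\nu}$, and $\tau$ more steps. The gains $\sigma\in\mathbb R^r$ are drawn once, as a standard Gaussian vector with its average subtracted. All operations are linear in the weights, so the total weight norm can be reset at any time without affecting the analysis.

Learning is measured by the overlap $d_i$ of the whole sheet with feature $i$:

$$d_i^2=\frac{\sum_{\mu,\nu}(w_{\mu\nu}^Ta_i^0)^2}{\sum_{\mu,\nu}|w_{\mu\nu}|^2}.$$

Throughout, $k$, the source law and $\delta\in(0,1)$ are fixed, and $N\to\infty$. For a sufficiently large constant $C_0=C_0(k,\delta)$, we assume

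$$(\log N)^{C_0}\le\rho\le N/\log^2N,\qquad N\le K\le Nr^{1-\delta}.\tag{2}$$

The parameters are

$$\lambda=\frac{2k|\kappa|nr}{K^k},\quad \chi=(\log N)^{-C_0},\quad \theta=\frac{\chi^2\lambda^2}{Nr},\quad \eta=\frac{\theta\operatorname{sgn}\kappa}{\lambda(1-2\theta)},\quad \tau=\Big\lceil\frac{\log^2N}{\theta}\Big\rceil .\tag{3}$$

We write $X\lesssim Y$, or $X=\tilde O(Y)$, if the size of $X$ is at most $(\log N)^CY$, where $C$ depends on $k$ and $\delta$ but not on $C_0$. Put $\varepsilon=r^{-\delta/(4k)}$. By increasing $C_0$, any term $\tilde O(\varepsilon)$ or $\tilde O(\chi)$ can be made smaller than a prescribed power of $1/\log N$. "With high probability" means with failure probability at most $N^{-c}$, for any prescribed constant $c$.

### 2.3 The geometry of the pooled objective

Collect the weights in a vector $W\in\mathbb R^n\otimes\mathbb R^r\otimes\mathbb R^r$, of dimension $D=nr^2$. Let $\alpha_i,b_i,c_i$ be the unit vectors along $a_i^0,u(a_i),v(a_i)$, and set

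$$s_i=\alpha_i\otimes b_i\otimes c_i,\qquad \Theta=[s_1\ \cdots\ s_K].$$

In the state $W=s_i$, every neuron is aligned with feature $i$.

The mean of the update (1) is $|\eta|\lambda HW$ (see Methods). Here $H=P+Q$, where $P=\sum_iP_i$, $Q=\sum_iQ_i$, and

$$P_i=\omega_i\,\alpha_i\alpha_i^T\otimes b_ib_i^T\otimes I,\qquad Q_i=\omega_i'\,\alpha_i\alpha_i^T\otimes I\otimes c_ic_i^T .\tag{4}$$

The scalars $\omega_i,\omega_i'$ are close to one. Each kind of pool leaves one of the three factors unconstrained. Together they single out the states $s_i$.

**Proposition 1.** *With high probability, $\|\Theta^T\Theta-I\|\lesssim\varepsilon$, and every eigenvalue of $H$ lies within $\tilde O(\varepsilon)$ of $0$, $1$ or $2$. The projector $\Pi$ onto the eigenvalues above $3/2$ has rank $K$, and $\|\Pi-\Theta\Theta^T\|\lesssim\varepsilon$.*

Thus the $K$ features correspond to nearly orthonormal states of the sheet. A constant gap in the objective separates their span from all other directions.

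### 2.4 Reduction to diagonal dynamics

The Hebbian steps bring $W$ close to the span of the $s_i$, and the gains select a state within it. To leading order, a cycle multiplies the coefficient of $s_i$ by

$$g_i=\sum_\mu\sigma_\mu b_{i\mu}^2 .$$

These numbers are only of order $r^{-1/2}$, far below the error $\varepsilon$ in Proposition 1. The main difficulty is to show that cross-talk and sampling noise are smaller still.

**Proposition 2.** *Let $\mathcal M$ be the linear map applied to $W$ during one cycle, multiplied by $(1-2\theta)^{2\tau}$. Let $\mathcal N=\mathcal M-\mathbb E\mathcal M$, with expectation over the inputs. With high probability over features and gains, there is a matrix $V$ with orthonormal columns such that $\|V-\Theta\|\lesssim\varepsilon$ and*

$$\big\|\mathbb E\mathcal M-V\operatorname{diag}(g)V^T\big\|\lesssim\frac{\varepsilon}{\sqrt r},\qquad \|\mathbb E\,\mathcal N^T\mathcal N\|=\|\mathbb E\,\mathcal N\mathcal N^T\|\lesssim\frac{\chi^2}{r}.$$

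The largest $|g_i|$ typically exceeds the next by an inverse polylogarithmic fraction. A polylogarithmic number of cycles therefore isolates one feature.

### 2.5 Learning time dependence on features, fan-in and network size

**Theorem 3.** *Assume (2) and (3). There is a constant $C_1=C_1(k,\delta)$ such that, with*

$$T=(\log N)^{C_1}\,\frac{K^{2k}}{N\sqrt M},$$

*the following hold with probability $1-o(1)$.*

*(a) After $\lceil\log^6N\rceil$ cycles, which use at most $T$ inputs, the sheet satisfies $d_i^2\ge1-1/\log N$ for the feature with the largest $|g_i|$.*

*(b) Run $\lceil\log^2N\rceil$ successive rounds. In each round, train $K$ new sheets as in (a) on shared inputs, with independent gains and initial weights. Then every feature is learned to the same accuracy by some sheet, and at most $T$ inputs are used in total.*

For $k=2$, the two ends of the trade-off are as follows, omitting logarithmic factors.

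| Neurons per sheet | Features | Sufficient learning time |
|---|---|---|
| $(K/N)^{2/(1-\delta)}$ | $K\le N^{2-\delta}$ | $K^3$ |
| $N^2$ | $K\le N^{2-\delta}$ | $K^4/N^2$ |

For $K=N^\gamma$ with any fixed $\gamma\ge1$, the theorem applies with any integer $k>\gamma$ whose cumulant $\kappa$ is nonzero.

## 3 Discussion

### 3.1 Relation to earlier work

The closest earlier work is that of Hopkins, Schramm and Shi [7]. They obtain the span of the tensors $a_i^{\otimes3}$ by intersecting subspaces computed from the fourth moment, and then round by random contraction. Proposition 1 rests on the same intersection idea. Selection by a random contraction goes back to Jennrich's algorithm [9]. The new step is to obtain both effects by iterating an operator that is *linear* in the moment tensor. Such an operator has an unbiased estimate from a few inputs, and that estimate is the rule (1). Operators of this type also appear in spectral methods for a single tensor spike [10, 11].

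Arora et al. [12] analyze neural rules for sparse coding with at most about $\sqrt N$ active sources and a separate initialization. Wang et al. [13] show that a modified gradient descent with many components fits a tensor, without identifying its components. Ding et al. [14] use a matrix parameter to speed up stochastic gradient ascent for a single spike. Overlapping pools occur in topographic independent component analysis [15], and Hebbian rules gated by a population signal occur in [16].

For $K=N$, the single-neuron guarantee of Li and Jordan [17] needs about $N^4$ inputs. Theorem 3 gives about $N^2$. This is the sample size of the offline method of Auddy and Yuan [18], who also give a matching worst-case lower bound for low-degree algorithms.

Several proof tools are borrowed. The temporal filter implements Good's formula for cumulants [19]. The moment method for sums of product states follows [20], and the iterated Khintchine argument follows [21]. The final power iteration argument is adapted from Jain et al. [22].

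### 3.2 Implications for network design

The relation $K\approx N\sqrt M$ says that neurons can compensate for limited fan-in. A sheet of roughly $(K/N)^2$ neurons can extract a feature from a mixture with $K/N$ features per input line. Enlarging the sheet then shortens learning in proportion to $1/\sqrt M$. Limits on connectivity derived for an isolated neuron therefore need not apply to a circuit.

### 3.3 Limitations

Theorem 3 is an upper bound. We do not prove that its network size or learning time is necessary, nor that an isolated neuron must fail. The features are random, the sources share one distribution, and the logarithmic factors are large. The drivers, temporal filters and signed gains were designed for this problem, and we do not claim that cortex implements them.

## 4 Methods

### 4.1 The mean update

Let $A=\sqrt{N/K}\,[a_1\cdots a_K]$ and $G=I\otimes\operatorname{diag}(\sigma)\otimes I$. Define $\omega_i=N^k|a_i^0|^2|u(a_i)|^2/(nr)$, and define $\omega_i'$ in the same way with $v$. Standard concentration gives, with high probability,

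$$\|A\|=O(1),\quad \|G\|\lesssim1,\quad |b_{i\mu}|\lesssim r^{-1/2},\quad |a_i^0|^2=1-O(\log^{-2}N),$$

and $|\omega_i-1|+|\omega_i'-1|\lesssim\rho^{-1/2}\le\varepsilon$. The directions of the $2k-1$ blocks of each feature are independent and uniform, and are independent of the block lengths.

Write $\xi=A\zeta$, where $\zeta$ has i.i.d. coordinates. The cumulant of order $m$ of $\zeta_i$ is that of the source times $\sum_{j=1}^{2k}e^{\mathrm i\pi jm/k}$. Hence

$$\mathbb E\zeta_i^m=0\quad(1\le m<2k),\qquad \mathbb E\zeta_i^{2k}=2k\kappa .\tag{5}$$

It follows that $\mathbb E\xi^{\otimes2k}=2k\kappa(N/K)^k\sum_ia_i^{\otimes2k}$.

Rule (1) reads $\Delta W=|\eta|JW$, with the real symmetric matrix

$$J=\operatorname{sgn}(\kappa)\operatorname{Re}\big[\xi^0\xi^{0T}\otimes(uu^T\otimes I+I\otimes vv^T)\big].$$

The bracket is linear in $\xi^{\otimes2k}$, so $\mathbb EJ=\lambda H$. After multiplication by $1-2\theta$, step $t$ becomes

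$$W\leftarrow FW+\frac\theta\lambda\,\Xi_tW,\qquad F=I-\theta(2I-H),\quad \Xi_t=J_t-\lambda H.\tag{6}$$

### 4.2 Flattenings and random contractions

Put $q=\lceil\log N\rceil$. We use two published inequalities.

* **Noncommutative Khintchine** [23]. Let $Z_i$ be matrices of size $N^{O(1)}$, and let $\epsilon_i$ be independent signs or standard Gaussians. The $L^q$ norm of $\|\sum_i\epsilon_iZ_i\|$ is $O(\sqrt{\log N})\max(\|\sum Z_iZ_i^*\|,\|\sum Z_i^*Z_i\|)^{1/2}$.
* **Decoupling** [24]. Let the $\zeta_i$ be independent, and consider a Banach-valued sum $\sum f_{i_1\dots i_l}(\zeta_{i_1},\dots,\zeta_{i_l})$ over distinct indices. Its $L^q$ norm is at most $C_l$ times that of the same sum with an independent copy of $\zeta$ in each argument.

A *flattening* of an array of matrices $Z_{j_1\dots j_m}$ is a block matrix obtained by attaching each index to the rows or to the columns. Let $\|Z\|_{\rm fl}$ be the largest operator norm of a flattening.

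**Lemma 4.** *Let $m\le k$, and let all sizes be $N^{O(1)}$. Let $o^1,\dots,o^m$ be either independent standard Gaussian vectors or blocks of $\xi$. Then the $L^q$ norm of $\|\sum Z_{j_1\dots j_m}o^1_{j_1}\cdots o^m_{j_m}\|$ is $\lesssim\|Z\|_{\rm fl}$.*

*Proof.* In the Gaussian case, apply the Khintchine inequality to one vector at a time. Its two terms attach that index to the columns or to the rows. By symmetrization, the argument also covers independent centered coordinates whose largest modulus is $\lesssim1$ in $L^q$.

For blocks of $\xi$, substitute $\xi=A\zeta$. This multiplies the flattening norm by $O(1)$. Split the sum according to which source indices coincide. Each part has the form $\sum\zeta_{i_1}^{e_1}\cdots\zeta_{i_l}^{e_l}Z'_{i_1\dots i_l}$ over distinct indices. The flattenings of $Z'$ are submatrices of those of the full array.

The restriction to distinct indices costs only a constant factor. Indeed, it is a product of factors $1-\mathbf 1[i_a=i_b]$, and $\mathbf 1[i_a=i_b]=\mathbb E\epsilon_{i_a}\epsilon_{i_b}$ is an average of sign changes. Now decouple. The variables $\zeta_i^{e}$ are centered by (5), so the first paragraph applies. ∎

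For a matrix $Y$ with $D$ rows, the row slices $Y_\mu=(I\otimes e_\mu^T\otimes I)Y$ form an array with $k-1$ indices. So do the column slices. Let $\|Y\|_{\rm fl}$ be the larger of the two flattening norms. Equivalently,

$$\|Y\|_{\rm fl}^2=\max_{\mathcal A}\|\operatorname{tr}_{\mathcal A}YY^T\|,$$

where the partial trace is over any set $\mathcal A$ of row groups, or any set of column groups. This is a norm, and

$$\|Y\|\le\|Y\|_{\rm fl}\le\sqrt r\,\|Y\|,\qquad \|YZ\|_{\rm fl}\le\|Y\|_{\rm fl}\|Z\|.\tag{7}$$

### 4.3 Cross-talk between features

Put $S_i=s_is_i^T$, $S=\sum_iS_i=\Theta\Theta^T$, and $\Phi=[\alpha_1\otimes c_1\ \cdots\ \alpha_K\otimes c_K]$.

A *word* is a product of at most $\ell$ factors from $\{P,Q,S,G\}$, not all equal to $G$. The constant $\ell$ depends only on $k$ and $\delta$. Expand each $P$, $Q$ and $S$ in a word $X$ as a sum over features. Let $X^{\ne}$ be the sum of the terms whose feature indices are not all equal.

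**Lemma 5.** *With high probability, every word satisfies $\|X\|\lesssim1$ and $\|X^{\ne}\|\lesssim\varepsilon$. If $X$ contains $S$, the same bounds hold in $\|\cdot\|_{\rm fl}$. Also $\|\Phi^T\Phi-I\|\lesssim\varepsilon$.*

*Proof.* Condition on the block lengths and the gains. For $Y=X$ or $Y=X^{\ne}$, we bound

$$\mathbb E\operatorname{tr}\big[(\operatorname{tr}_{\mathcal A}YY^T)^q\big].\tag{8}$$

By symmetry, take $\mathcal A$ to be a set of row groups. It is empty if $X$ does not contain $S$. Expanding (8) gives one term for each sequence of $m\le2q\ell$ feature indices.

*Removing the coefficients.* Write a term in coordinates. It is a sum of monomials in the coordinates of uniform unit vectors. The coefficients are products of the $\omega_i$, $\omega_i'$ and $\sigma_\mu$. Every monomial has nonnegative expectation. At the cost of a factor $(\log N)^{O(q)}$, we may therefore set $G=I$ and $\omega_i=\omega_i'=1$. The term then factorizes over the $2k-1$ groups.

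*One group.* In a group of dimension $d$, the factor is a product of traces of rank-one projectors, and hence a product of inner products. Form a multigraph with a vertex for each distinct feature and an edge for each inner product. Suppose it has $p'$ vertices, $m'\le m$ edges and $c$ components.

For a uniform unit vector $o$, the tensor $\mathbb Eo^{\otimes2j}$ is the sum over all pairings divided by $d(d+2)\cdots(d+2j-2)$. A choice of pairings at all vertices splits the edges into closed trails. If there are $f$ trails, this choice contributes at most $d^{f-m'}$. Edge-disjoint closed trails are independent in the cycle space, so $f\le m'-p'+c$. There are at most $(2m)^m$ choices of pairings. The expected factor is therefore at most

$$(2m)^m\,d^{\,c-p'}.$$

If no projector acts on the group, the factor is $d$, and the bound holds with $c=1$ and $p'=0$.

*All groups.* Let the sequence have $p$ distinct indices. Let $p_P$ count those occurring in a factor $P$ or $S$. Let $p_Q$ count those occurring in $Q$ or $S$, and let $p_S$ count those occurring in $S$. Then $p_P+p_Q\ge p+p_S$.

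A group outside $\mathcal A$ carries a single trace, so $c=1$. A group in $\mathcal A$ carries $q$ traces, each containing a factor $S$, so $c\le p_S$. The expected term is thus at most

$$(\log N)^{O(q)}\,n^{1-p}\,r^{1+p_S-p_P}\,r^{1-p_Q}\le(\log N)^{O(q)}D\,(nr)^{-p}.$$

At most $m^mK^p$ sequences have $p$ distinct indices. Since $K/(nr)\le2r^{-\delta}$, they contribute at most

$$(\log N)^{O(q)}D\,(2r^{-\delta})^p.\tag{9}$$

For $Y=X$, this bounds (8) by $(\log N)^{O(q)}D$.

*Unequal indices.* Let $Y=X^{\ne}$. If $p\ge q/(2k)$, then (9) is at most $(\log N)^{O(q)}D\varepsilon^{2q}$.

For smaller $p$ we use a different bound. Each of the $2q$ copies of $Y$ supplies a factor $\alpha_i^T\alpha_j$ with $i\ne j$. By Hölder's inequality, the main group contributes at most $\mathbb E(\alpha_1^T\alpha_2)^{2q}\le(2q/n)^q$. The other groups contribute at most $r^2$. Since $K\le N^k$, we have $K^p\le N^{q/2}$. These sequences therefore contribute at most $(\log N)^{O(q)}DN^{-q/2}$, and $N^{-q/2}\le\varepsilon^{2q}$.

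Markov's inequality and $D^{1/q}=O(1)$ now give the bounds for words.

Finally, $\operatorname{tr}(\Phi^T\Phi-I)^{2q}$ equals $r^{-1}\sum\operatorname{tr}(Q_{i_1}\cdots Q_{i_{2q}})$, with all $\omega_i'$ set to one and cyclically adjacent indices distinct. The same two estimates apply to this sum. ∎

### 4.4 The leading eigenspace

*Proof of Proposition 1.* Let $B_\mu=\operatorname{diag}(b_{1\mu},\dots,b_{K\mu})$. Then $\Theta_\mu=\Phi B_\mu$ and $\sum_\mu B_\mu^2=I$, so

$$\Theta^T\Theta-I=\sum_\mu B_\mu(\Phi^T\Phi-I)B_\mu=\tilde O(\varepsilon).$$

For a single feature, $P_i^2=\omega_iP_i$, $P_iQ_i=\omega_i\omega_i'S_i$ and $P_iS_i=\omega_iS_i$. Similar identities hold for $Q_i$. By Lemma 5, each of

$$P^2-P,\quad Q^2-Q,\quad PQ-S,\quad PS-S,\quad QS-S$$

has norm $\tilde O(\varepsilon)$. Hence $H^2-H=2S+\tilde O(\varepsilon)$ and $(H-2I)S=\tilde O(\varepsilon)$. It follows that $H(H-I)(H-2I)=\tilde O(\varepsilon)$, which locates the spectrum.

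Consequently $\Pi=\frac12(H^2-H)+\tilde O(\varepsilon)=S+\tilde O(\varepsilon)$. Since $S$ is within $\tilde O(\varepsilon)$ of a projector of rank $K$, the rank of $\Pi$ is $K$. ∎

Put $U=\Pi\Theta$ and $V=U(U^TU)^{-1/2}$. Then $U^TU=I+\tilde O(\varepsilon)$, $V=\Theta+\tilde O(\varepsilon)$ and $\Pi=VV^T$. Proposition 1 also gives, for $t\le2\tau$,

$$\|F\|^t\le2,\qquad \|F^t\Pi-\Pi\|\lesssim\varepsilon,\qquad \|F(I-\Pi)\|\le1-\theta/2.\tag{10}$$

**Lemma 6.** *With high probability, $\|U-\Theta\|_{\rm fl}\lesssim\varepsilon$, $\|\Pi\|_{\rm fl}\lesssim1$, and $\|F^tG\Pi\|_{\rm fl}\lesssim1$ for all $0\le t\le\tau$.*

*Proof.* We have $\Theta=S\Theta(\Theta^T\Theta)^{-1}$. Lemma 5 and (7) therefore give $\|X\Theta\|_{\rm fl}\lesssim1$ for any product $X$ of boundedly many factors $P,Q,G$, including the empty product.

If $X$ does not contain $G$, the equal-index terms of $XS$ sum to $\Theta\Omega\Theta^T$, with $\Omega$ diagonal and $\Omega=I+\tilde O(\varepsilon)$. So in this case $\|X\Theta-\Theta\|_{\rm fl}\lesssim\varepsilon$.

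For polynomials $\varphi,\varphi_1$ of bounded degree with coefficients $\lesssim1$, it follows that

$$\|\varphi(H)\Theta-\varphi(2)\Theta\|_{\rm fl}\lesssim\varepsilon,\qquad \|\varphi_1(H)G\varphi(H)\Theta\|_{\rm fl}\lesssim1.\tag{11}$$

The matrices $\Pi$ and $F^t$ are obtained by applying to $H$ the functions $\mathbf 1[x>3/2]$ and $(1-\theta(2-x))^t$. Let $j=\lceil4k/\delta\rceil$. Within distance $\tilde O(\varepsilon)$ of $\{0,1,2\}$, both functions and their first $j$ derivatives are $\lesssim1$.

Take their Hermite interpolants, matching derivatives of order less than $j$ at $0$, $1$ and $2$. These have degree below $3j$ and coefficients $\lesssim1$. On the spectrum of $H$, their error is $\lesssim\varepsilon^j\le1/r$. By (7), replacing the interpolants in (11) by the exact functions costs $\tilde O(r^{-1/2})$, which is $\tilde O(\varepsilon)$.

Thus $\|U-\Theta\|_{\rm fl}\lesssim\varepsilon$ and $\|F^tGU\|_{\rm fl}\lesssim1$. The remaining claims follow from $\Pi=U(U^TU)^{-1}U^T$ and (7). ∎

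**Lemma 7.** *With high probability, $\|\Pi G\Pi-V\operatorname{diag}(g)V^T\|\lesssim\varepsilon/\sqrt r$ and $\max_i|g_i|\lesssim r^{-1/2}$.*

*Proof.* The second bound holds because, given the features, $g_i$ is Gaussian with variance at most $\sum_\mu b_{i\mu}^4\lesssim1/r$.

Let $Y=U-\Theta$. Apply an independent uniform rotation to each row group, using the same rotations for all features. This preserves the law of the features and rotates the corresponding factors of $Y$. Each slice $Y_\mu$ therefore has the law of the contraction of $Y$ with $k-1$ independent uniform unit vectors.

Write these vectors as normalized Gaussians, whose lengths are at least $\sqrt\rho/2$ with high probability. Lemmas 4 and 6 and a union bound give $\|Y_\mu\|\lesssim\varepsilon/\sqrt r$ for every $\mu$.

Now $U_\mu=\Phi B_\mu+Y_\mu$ and $\|B_\mu\|\lesssim r^{-1/2}$. With Lemma 5, this gives $\|U_\mu^TU_\mu-B_\mu^2\|\lesssim\varepsilon/r$. Moreover,

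$$U^TGU-\operatorname{diag}(g)=\sum_\mu\sigma_\mu\,(U_\mu^TU_\mu-B_\mu^2).$$

The gains are independent of the features, so the Khintchine inequality bounds this sum by $\tilde O(\varepsilon/\sqrt r)$. Subtracting the average from the gains does not increase the moments of the sum, by Jensen's inequality. Replacing $U$ by $V$ adds an error of $\tilde O(\varepsilon/\sqrt r)$. ∎

### 4.5 Gradient noise over one cycle

**Lemma 8.** *For any fixed matrix $Y$ with $D$ rows and at most $D$ columns, and any fixed $W$,*

$$\mathbb E|Y^T\Xi_tW|^2\lesssim N\|Y\|_{\rm fl}^2|W|^2.$$

*In particular, $\mathbb E|\Xi_tW|^2\lesssim Nr|W|^2$.*

*Proof.* A variance is at most a second moment, so we may replace $\Xi_t$ by $J$. Up to sign, $JW$ is the real part of $\xi^0\otimes u\otimes h+\xi^0\otimes h'\otimes v$. For the first summand,

$$|Y^T(\xi^0\otimes u\otimes h)|\le\Big\|\sum_\mu u_\mu Y_\mu\Big\|\,|\xi^0|\,|h|.$$

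By Lemma 4, the three factors have $L^6$ norms $\tilde O(\|Y\|_{\rm fl})$, $\tilde O(\sqrt N)$ and $\tilde O(|W|)$. For the last two, bound each flattening by its Frobenius norm. Now apply Hölder's inequality. The second summand is treated in the same way. The last claim is the case $Y=I$. ∎

*Proof of Proposition 2.* By (6), $\mathbb E\mathcal M=F^\tau GF^\tau$. By (10), $\|F^\tau(I-\Pi)\|\le e^{-(\log^2N)/2}$, which is smaller than any fixed negative power of $N$. Up to this error, $\mathbb E\mathcal M=F^\tau\Pi G\Pi F^\tau$. Lemma 7 and (10) give the first claim.

For the noise, start a cycle from a fixed unit vector. Let $W_t$ be the state after $t$ steps, with $W_\tau$ taken after the rescaling. By (3), $(\theta/\lambda)^2Nr=\theta\chi^2$. Lemma 8 shows that each step multiplies $\mathbb E|W_t|^2$ by at most $\|F\|^2+\tilde O(\theta\chi^2)$. Since $\|G\|\lesssim1$, we have $\mathbb E|W_t|^2\lesssim1$ throughout the cycle.

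For $t\ge\tau$, iterating (6) gives

$$W_t-\mathbb EW_t=\frac\theta\lambda\sum_{j\le\tau}F^{t-\tau}GF^{\tau-j}\Xi_jW_{j-1}+\frac\theta\lambda\sum_{\tau<j\le t}F^{t-j}\Xi_jW_{j-1}.$$

The summands are martingale differences, and $\Pi$ commutes with $F$. Apply Lemma 8 with $Y=F^{\tau-j}G\Pi$ in the first sum and $Y=\Pi$ in the second. By Lemma 6,

$$\mathbb E|\Pi(W_t-\mathbb EW_t)|^2\lesssim\tau(\theta/\lambda)^2N\lesssim\chi^2/r.\tag{12}$$

Lemma 7 and (10) give $|\Pi\,\mathbb EW_t|\lesssim r^{-1/2}$. Hence $\mathbb E|\Pi W_t|^2\lesssim1/r$ for all $t\ge\tau$.

Let $e_t=\mathbb E|(I-\Pi)W_t|^2$. For $t\ge\tau$, Lemma 8 and (10) give

$$e_{t+1}\le(1-\theta/2)^2e_t+\tilde O(\theta\chi^2)(e_t+1/r)\le(1-\theta/2)e_t+\tilde O(\theta\chi^2/r).$$

Therefore $e_{2\tau}\lesssim\chi^2/r$. Together with (12), this proves $\|\mathbb E\mathcal N^T\mathcal N\|\lesssim\chi^2/r$.

Finally, $\mathcal M$ is a product of $2\tau$ i.i.d. symmetric matrices with $G$ in the middle. So $\mathcal M^T$ has the same law as $\mathcal M$, and $\mathbb E\mathcal N\mathcal N^T=\mathbb E\mathcal N^T\mathcal N$. ∎

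### 4.6 Selection of a feature

Put $\varsigma^2=(3^{k-1}-1)/r$, $\hat g_i=g_i/\varsigma$ and $\Delta=\log^{-2}N$. Let $\mathcal E_i$ be the event

$$\max_{j\ne i}|\hat g_j|+\Delta\le|\hat g_i|\le2\log N .$$

These events are disjoint.

**Lemma 9.** *With high probability over the features, $\sum_i\mathbb P_\sigma(\mathcal E_i)=1-o(1)$, and $\mathbb P_\sigma(\mathcal E_i)\ge1/(6K)$ for every $i$.*

*Proof.* Write $\hat g_i=\sigma^T\gamma_i$, where $\gamma_{i\mu}=(b_{i\mu}^2-1/r)/\varsigma$. The entries of $\gamma_i$ sum to zero. The sum $\sum_\mu b_{i\mu}^2b_{j\mu}^2$ factorizes over the row groups. By concentration, each factor is $(1+2\cdot\mathbf 1[i=j]+\tilde O(\rho^{-1/2}))/\rho$. Hence $\hat g$ is Gaussian with covariance

$$\gamma_i^T\gamma_j=\mathbf 1[i=j]+O(\log^{-4}N).$$

Let $\mathcal E_i^0$ be the event that $|\hat g_i|$ is the largest and is at most $\log N$. These events have total probability $1-o(1)$.

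Translate $\sigma$ by $2\Delta\operatorname{sgn}(\hat g_i)\gamma_i$. This raises $|\hat g_i|$ by $(2+o(1))\Delta$ and changes the other coordinates by $o(\Delta)$. It therefore maps $\mathcal E_i^0$ injectively into $\mathcal E_i$. It multiplies the Gaussian density by $\exp(-2\Delta|\hat g_i|-2\Delta^2|\gamma_i|^2)=1-o(1)$. Thus $\mathbb P(\mathcal E_i)\ge(1-o(1))\mathbb P(\mathcal E_i^0)$, which proves the first claim.

Choose $t=O(\sqrt{\log N})$ so that a standard Gaussian exceeds $t$ in modulus with probability $1/(4K)$. Then $\mathbb P(t<|\hat g_i|\le\log N)=(1+o(1))/(4K)$. Given such a value of $\hat g_i$, every other coordinate has mean $O(\log^{-3}N)$ and variance $1+O(\log^{-4}N)$. Each therefore exceeds $t$ in modulus with probability $(1+o(1))/(4K)$. A union bound gives $\mathbb P(\mathcal E_i^0)\ge(3/16-o(1))/K$, which proves the second claim. ∎

### 4.7 Learning time

*Proof of Theorem 3(a).* Fix features and gains for which Proposition 2 and some $\mathcal E_i$ hold. By Lemma 9, this has probability $1-o(1)$.

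By Weyl's inequality, the symmetric matrix $\mathbb E\mathcal M$ has a unique eigenvalue of largest modulus, and that modulus is $\gtrsim r^{-1/2}$. Divide $\mathcal M$ by this eigenvalue. All other eigenvalues then have modulus at most $1-\Gamma$, where $\Gamma=\log^{-4}N$. By the Davis–Kahan theorem, the leading unit eigenvector $\psi$ can be chosen with $|\psi-s_i|\lesssim\varepsilon$. Both noise moments in Proposition 2 are now at most some $\beta\lesssim\chi^2$.

Let $L=\lceil\log^6N\rceil$. For large $C_0$, we have $\beta L\le\log^{-4}N$ and $|\psi-s_i|\le1/\log N$.

Let $\mathcal B_l$ be the product of the first $l$ cycle maps, and put $\Sigma_l=\mathbb E\mathcal B_l\mathcal B_l^T$. The cycles are independent, so

$$\Sigma_{l+1}=(\mathbb E\mathcal M)\Sigma_l(\mathbb E\mathcal M)+\mathbb E\,\mathcal N\Sigma_l\mathcal N^T .$$

Thus $\|\Sigma_l\|\le(1+\beta)^l\le2$ for $l\le L$. The quantity $f_l=\operatorname{tr}[(I-\psi\psi^T)\Sigma_l]$ satisfies

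$$f_{l+1}\le(1-\Gamma)^2f_l+\beta(f_l+2)\le(1-\Gamma)f_l+2\beta .$$

Hence $f_L\le De^{-\Gamma L}+2\beta L\le3\log^{-4}N$. The initial state $W_0$ is standard Gaussian. By Markov's inequality, with probability $1-o(1)$ the part of $\mathcal B_LW_0$ orthogonal to $\psi$ has squared norm at most $\log^{-3}N$.

The scalar $\psi^T\mathcal B_L\psi$ has mean one and second moment at most $(1+\beta)^L=1+o(1)$. So $|\mathcal B_L^T\psi|\ge1/2$ with probability $1-o(1)$. Given $\mathcal B_L$, the variable $\psi^T\mathcal B_LW_0$ is Gaussian with standard deviation $|\mathcal B_L^T\psi|$. Its square therefore exceeds $1/\log N$ with probability $1-o(1)$.

On these events, the final state $W$ makes an angle $O(1/\log N)$ with the line through $s_i$. Consequently

$$d_i^2\ge|a_i^0|^2\,\frac{(s_i^TW)^2}{|W|^2}\ge1-O(\log^{-2}N).$$

By (3), the number of inputs used is

$$4k\tau L=O\Big(\frac{Nr\log^8N}{\chi^2\lambda^2}\Big)=O\Big((\log N)^{2C_0+8}\,\frac{K^{2k}}{Nr}\Big),$$

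and $r=\sqrt M$. ∎

*Proof of Theorem 3(b).* Take the failure probability in Proposition 2 to be at most $N^{-2k-2}$. By Markov's inequality, with probability $1-o(1)$ the features are such that its failure probability over the gains is $o(1/K)$. Fix such features, for which Lemma 9 also holds, and fix $i$.

Each sheet has gains satisfying both $\mathcal E_i$ and Proposition 2 with probability at least $1/(7K)$. A round therefore contains such a sheet with probability at least $1/8$. By the proof of (a), the first such sheet learns feature $i$ with probability $1-o(1)$.

Given the features, the rounds are independent. Feature $i$ is thus missed with probability $e^{-\Omega(\log^2N)}$. A union bound over the $K\le N^k$ features completes the proof, and $C_1=2C_0+11$ suffices for both parts. ∎

## References

1. C. S. Brito. Scaling of learning time for high dimensional inputs. arXiv:2603.01184, 2026.
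2. A. Anandkumar, R. Ge, M. Janzamin. Learning overcomplete latent variable models through tensor methods. *COLT*, 2015.
3. R. Ge, T. Ma. On the optimization landscape of tensor decompositions. *NeurIPS*, 2017.
4. Y. Wu, K. Zhou. Lower bounds for the convergence of tensor power iteration on random overcomplete models. *COLT*, 2023.
5. L. De Lathauwer, J. Castaing, J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Trans. Signal Process.* 55, 2007.
6. T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.
7. S. B. Hopkins, T. Schramm, J. Shi. A robust spectral algorithm for overcomplete tensor decomposition. *COLT*, 2019; arXiv:2203.02790.
8. A. Bhaskara, A. Chen, A. Perreault, A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. *FOCS*, 2019.
9. S. Leurgans, R. Ross, R. Abel. A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.* 14, 1993.
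10. A. S. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.
11. M. B. Hastings. Classical and quantum algorithms for tensor principal component analysis. *Quantum* 4, 2020.
12. S. Arora, R. Ge, T. Ma, A. Moitra. Simple, efficient, and neural algorithms for sparse coding. *COLT*, 2015.
13. X. Wang, C. Wu, J. D. Lee, T. Ma, R. Ge. Beyond lazy training for over-parameterized tensor decomposition. *NeurIPS*, 2020.
14. S. Ding, Y. Gu, Y. Liu, C. Fang. Near-optimal tensor PCA via normalized stochastic gradient ascent with overparameterization. arXiv:2510.14329, 2025.
15. A. Hyvärinen, P. O. Hoyer, M. Inki. Topographic independent component analysis. *Neural Comput.* 13, 2001.
16. T. Isomura, T. Toyoizumi. A local learning rule for independent component analysis. *Sci. Rep.* 6, 2016.
17. C. J. Li, M. I. Jordan. Stochastic approximation for online tensorial independent component analysis. arXiv:2012.14415, 2020.
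18. A. Auddy, M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.
19. I. J. Good. A new formula for cumulants. *Math. Proc. Cambridge Philos. Soc.* 78, 1975.
20. A. Ambainis, A. W. Harrow, M. B. Hastings. Random tensor theory: extending random matrix theory to mixtures of random product states. *Commun. Math. Phys.* 310, 2012.
21. U. Haagerup, G. Pisier. Bounded linear operators between C*-algebras. *Duke Math. J.* 71, 1993.
22. P. Jain, C. Jin, S. M. Kakade, P. Netrapalli, A. Sidford. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*, 2016.
23. F. Lust-Piquard, G. Pisier. Non commutative Khintchine and Paley inequalities. *Ark. Mat.* 29, 1991.
24. V. H. de la Peña. Decoupling and Khintchine's inequalities for U-statistics. *Ann. Probab.* 20, 1992.
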